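# Discrete-Phase Reconfigurable Intelligent Surfaces for Federated Learning: The Exact Straggler Tradeoff and a Cube-Root Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (FL) is limited by its weakest device, and a reconfigurable intelligent surface (RIS) is a popular remedy. Practical surfaces offer only $b$-bit phases, and a few bits are commonly regarded as sufficient. We show that in a crowded network, the main price of coarse phases is computational. Consider $M$ Rayleigh-faded devices and $L$ reflecting elements, with a large fixed load $\alpha=M/L$ and $L\to\infty$. We first determine the exact optimal tradeoff between a small fraction of discarded devices and the weakest remaining channel gain. With no device discarded, the optimal normalized gain is $(b\ln2)/\alpha$. We then prove that the best gain reachable by *stable* algorithms, a class that includes polynomials of degree $o(L)$, is
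$$\exp\!\Big(-\Theta\big(\ln\alpha+(\alpha/4^b)^{1/3}\big)\Big).$$
A new linear-time algorithm attains this law. The converse rests on a disconnection theorem for the set of good configurations and holds under arbitrary device selection. Thus one bit brings the optimum within a factor $O(\ln\alpha)$ of the continuous-phase optimum, whereas stable algorithms need about $\frac12\log_2\alpha$ bits to avoid a superpolynomial loss.

## I. Introduction

Federated learning (FL) trains a model on data that stay at edge devices, at the cost of repeated uploads to a parameter server (PS). Over-the-air computation reduces this cost by letting the wireless channel add the local updates [2], [3]. Because the updates must arrive with aligned amplitudes, the aggregation error is set by the participant with the weakest channel. Such *stragglers* can be discarded, but their data are then lost.

A reconfigurable intelligent surface (RIS) can instead reshape the weak channels [1], [4]. Liu, Yuan and Zhang [1] combined the selection loss and the aggregation error in one metric, and minimized it by Gibbs sampling and successive convex approximation. With 40 devices and 40 elements, they observed that rounding the phases to three bits costs almost nothing. Their work leaves two questions open. How far can a discrete RIS move the tradeoff between lost data and aggregation error? How much of this improvement can an algorithm find?

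For a single user, phase quantization costs only a constant factor [5], [6]. For several users, max-min beamforming is NP-hard in the worst case [7], and Ref. [8] gave worst-case rate guarantees for power-based one-bit designs. These results do not describe typical channels with many devices.

With random channels, the design problem is a complex-valued relative of the binary perceptron. The authors in [9] used the second moment method to study real constraints of the form $|z|\ge r$ and $|z|\le r$. Multi-stage and discrepancy algorithms for real perceptrons appear in [10]–[12]. Barriers for stable algorithms, based on the overlap gap property, were developed in [12]–[16], and chains of nearby solutions were studied by physics methods in [17]. A stochastic-control description of Lipschitz algorithms for real perceptrons was announced in [18]. To our knowledge, neither the optimum nor the algorithmic threshold was known for the constraint that arises here, namely that every channel must avoid a small disc in the complex plane.

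This paper answers both questions for Rayleigh fading. The contributions are as follows.

- We find the exact limit of the optimal weakest gain as a function of the discarded fraction, when that fraction is small (Theorem 1).
- We show that no stable algorithm can even halve the number of stragglers of an unoptimized surface, down to a stretched-exponentially small gain level (Theorem 2). The main tool extracts from any path in a metric space a well-spread subset that is cheap to describe.
- We give a stable linear-time algorithm that removes all stragglers at a level matching this barrier up to the constant in the exponent (Theorem 3).

Section II gives the model. Section III analyzes the optimum and the barrier. Section IV presents the algorithm. Section V draws the consequences for phase resolution and learning, and Section VI concludes.

*Notation:* The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal{CN}$ for the circular complex Gaussian law. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$, and $o_P(\cdot)$ refers to convergence in probability.

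## II. System Model

### A. FL System

There are $M$ single-antenna devices with datasets of equal size. The PS selects a set $\mathcal M$ and discards the fraction $\varepsilon=1-|\mathcal M|/M$. Let $\mathbf f$ be the unit-norm receive beamformer and $\mathbf h_m(\boldsymbol\theta)$ the channel of device $m$ under the RIS configuration $\boldsymbol\theta$. The training-loss bound of [1, Theorem 1] is governed by
$$d=4\varepsilon^2+\frac{\sigma_n^2}{P_0|\mathcal M|^2}\max_{m\in\mathcal M}\frac1{|\mathbf f^H\mathbf h_m(\boldsymbol\theta)|^2},\tag{1}$$
where $\sigma_n^2$ is the noise power and $P_0$ is the transmit power limit. We take $d$ as the design objective.

### B. RIS-Assisted Communication System

The RIS has $L$ elements. Put $q=2^b$ and $\omega=e^{2\pi\jmath/q}$, and let each $\theta_l$ lie in $\Theta_b=\{1,\omega,\dots,\omega^{q-1}\}$. We assume that:

- the direct links are blocked;
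- the RIS-PS link is line-of-sight, $\mathbf H_{RP}=\mathbf a\mathbf c^T$ with $|c_l|=1$;
- the device-RIS coefficients are i.i.d. $\mathcal{CN}(0,1)$ and known to the designer.

Then $\mathbf f=\mathbf a/\|\mathbf a\|$ is optimal for every device, and the normalized channels are the entries of
$$\mathbf z(\boldsymbol\theta)=\mathbf G\boldsymbol\theta/\sqrt L .$$
Here $\mathbf G=[\mathbf g_1,\dots,\mathbf g_L]\in\mathbb C^{M\times L}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. With $\nu=\sigma_n^2/(P_0M^2L\|\mathbf a\|^2)$, the metric becomes
$$d=4\varepsilon^2+\frac{\nu}{(1-\varepsilon)^2\min_{m\in\mathcal M}|z_m(\boldsymbol\theta)|^2}.\tag{2}$$

Define the number of stragglers at level $\gamma$, and the weakest gain left after discarding a fraction $\varepsilon$, by
$$U_\gamma(\boldsymbol\theta)=\big|\{m:|z_m(\boldsymbol\theta)|^2<\gamma\}\big|,\qquad \Gamma_\varepsilon(\boldsymbol\theta)=\max\{\gamma:U_\gamma(\boldsymbol\theta)\le\varepsilon M\}.$$
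Throughout, $p=1-e^{-\gamma}$. For a fixed $\boldsymbol\theta$, the count $U_\gamma$ is binomial with mean $pM$.

Except in Theorem 2, which is non-asymptotic, we fix $b$, let $L\to\infty$ with $M/L\to\alpha$, and write
$$\beta=\alpha/q^2=\alpha/4^b .$$

## III. Performance Analysis

### A. Assumptions and Preliminaries

An algorithm $\mathcal A$ maps $\mathbf G$ and an independent random seed to $\Theta_b^L$. For $\kappa>0$, define the perturbed channel
$$\mathbf G'=\varrho\,\mathbf G+\sqrt{1-\varrho^2}\,\mathbf W,\qquad \varrho=e^{-\kappa/(q^2L)},\tag{3}$$
where $\mathbf W$ is an independent copy of $\mathbf G$.

**Definition 1.** An algorithm is *stable* if, for some sequence $\kappa\to\infty$ with $\kappa=o(L)$, the outputs $\mathcal A(\mathbf G)$ and $\mathcal A(\mathbf G')$, computed with the same seed, differ in $o_P(L)$ entries.

*Remark 1.* This is a weak requirement, since the relative power of the perturbation may be barely above $1/L$. For example, let $\mathcal P(\mathbf G)\in\mathbb C^L$ be a polynomial of degree $D=o(L)$ in the real and imaginary parts of $\mathbf G$, with $\mathbb E\|\mathcal P\|^2=O(L)$. Add Gaussian dither of any fixed positive variance and project each entry onto $\Theta_b$. The Hermite expansion gives $\mathbb E\|\mathcal P(\mathbf G)-\mathcal P(\mathbf G')\|^2=O(D\kappa)$, as in [14]. The expected fraction of changed entries is therefore $O(\sqrt{D\kappa/L})$, and $\kappa=\sqrt{L/D}$ shows stability.

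A common phase shift does not affect $U_\gamma$. We let $H(\boldsymbol\theta,\boldsymbol\theta')$ be the least Hamming distance between $\boldsymbol\theta$ and $\omega^j\boldsymbol\theta'$ over all $j$, and we put $s(\boldsymbol\theta,\boldsymbol\theta')=1-|\boldsymbol\theta^H\boldsymbol\theta'|^2/L^2$.

**Lemma 1.** Let $z,z'$ be jointly circular Gaussian with unit variances and $|\mathbb E z\bar z'|^2=1-s$. Put $\pi_s=\Pr(|z|^2<\gamma,\ |z'|^2<\gamma)$. Then:

(a) $\pi_s\le p^2/s$.

(b) If $s\le12p\le1$, then $p-\pi_s\ge c\sqrt{ps}$.

(c) $s(\boldsymbol\theta,\boldsymbol\theta')\ge 8H(\boldsymbol\theta,\boldsymbol\theta')/(q^2L)$.

(d) For each $\boldsymbol\theta$, at most $q\,e^{Lq\sqrt s}$ configurations $\boldsymbol\theta'$ satisfy $s(\boldsymbol\theta,\boldsymbol\theta')\le s$.

*Proof:* See Appendix A.

### B. Optimal Communication-Learning Tradeoff

Let $\mathrm{kl}(\varepsilon\|p)=\varepsilon\ln\frac\varepsilon p+(1-\varepsilon)\ln\frac{1-\varepsilon}{1-p}$.

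**Theorem 1.** There is an absolute constant $c_0>0$ such that the following holds whenever $\beta\ge(\ln q)/c_0$ and $0\le\varepsilon\le c_0/q^2$. Let $p^\star>\varepsilon$ solve
$$\alpha\,\mathrm{kl}(\varepsilon\|p^\star)=b\ln2 .\tag{4}$$
Then $\max_{\boldsymbol\theta}\Gamma_\varepsilon(\boldsymbol\theta)$ converges in probability to $\gamma^\star(\varepsilon)=-\ln(1-p^\star)$. In particular,
$$\max_{\boldsymbol\theta\in\Theta_b^L}\ \min_m|z_m(\boldsymbol\theta)|^2\longrightarrow\frac{b\ln2}{\alpha}.$$

*Proof:* See Appendix B.

In this range the optimal gain does not saturate in $b$. Each additional bit adds the same amount.

### C. Limits of Stable Designs

Call $\boldsymbol\theta$ *helpful* for $\mathbf G$ if $U_\gamma(\boldsymbol\theta)\le pM/2$, that is, if it halves the mean straggler count of an unoptimized surface. We will show that helpful configurations form no long path.

The proof needs a deterministic lemma. In a metric space, let $B(y,t)$ be the closed ball of radius $t$ about $y$. For a finite set $S$, let $\ell(S)$ be the least sum of consecutive distances over all orderings of $S$.

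**Lemma 2.** Let $x_0,\dots,x_T$ be points of a metric space with $\mathrm{dist}(x_{i-1},x_i)\le1$ for all $i$ and $\mathrm{dist}(x_0,x_T)\ge R>0$. Then some subset $S$ of these points satisfies
$$R/20\le|S|\le C(R+1),\qquad \ell(S)\le C(R+1)\ln(R+2),$$
and $|S\cap B(y,t)|\le Ct$ for all $y\in S$ and $t\ge1$.

*Proof:* See Appendix C.

**Theorem 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $1\le\kappa\le\Delta\le L$, put $n=\ln(q^2L/\Delta)$, and suppose that
$$M\ge C_0\,q^2L\,n^3,\qquad Mp\ge C_0\,\Delta\,n^2 .\tag{5}$$

(a) With probability at least $1-e^{-3Ln^2}$, no sequence of helpful configurations with steps $H\le\Delta$ joins two configurations with $H\ge L/4$.

(b) Every algorithm $\mathcal A$ satisfies
$$\Pr\big(\mathcal A(\mathbf G)\text{ is helpful}\big)^2\le\Pr\big(H(\mathcal A(\mathbf G),\mathcal A(\mathbf G'))>\Delta\big)+e^{-\kappa n^2}.\tag{6}$$

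*Proof:* See Appendix D.

**Corollary 1.** Put $n=(\beta/2C_0)^{1/3}$ and suppose that $n\ge2\ln q$. For every fixed $\gamma$ with $p\ge e^{-n}$, the output of any stable algorithm has $U_\gamma>pM/2$ w.h.p.

*Proof:* Take $\Delta=q^2e^{-n}L$. Then (5) holds for large $L$, and both terms on the right of (6) tend to zero. ∎

### D. Further Discussions

The cube root has a simple informal explanation. Along a path of configurations, each channel $z_m$ moves like a planar Brownian motion. Such a motion hits a disc of relative area $e^{-n}$ with probability of order $1/n$, which is far larger than the area. Keeping the devices out of the disc along the whole path therefore costs about $\beta L/n$ nats.

Describing the relevant part of the path takes $n$ scales, $O(L)$ element changes per scale, and $O(n)$ nats per change. The cost $\beta L/n$ and the description length $Ln^2$ balance at $n^3\asymp\beta$. Lemma 2 makes this count valid for arbitrarily irregular paths.

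## IV. Phase Design by Multi-Scale Steering

We now construct an algorithm that reaches the barrier. It first lowers the density of channels near the origin on a sequence of shrinking discs, and then expels the few devices that remain. The use of a fresh block of elements at each stage, and the final clean-up, follow the idea of Kim and Roche [10]. The thinning stages produce the cube root.

### A. Steering With One Block

Put $\lambda=|\omega-1|^2\in[16/q^2,40/q^2]$ and fix an integer $P$. Stage $k$ is specified by a variance $s_k$ and a map $\phi_k:\mathbb C\to\mathbb C$, applied entrywise. It uses its own block $\mathcal B_k$ of $PJ_k$ elements, where $J_k=\lfloor s_kL/\lambda\rfloor$. Together the blocks occupy at most the fraction
$$\frac{Pq^2}{16}\sum_ks_k\tag{7}$$
of the surface. A subset $\mathcal F_k\subset\mathcal B_k$ of size $J_k$ receives the value $\omega$. All other elements receive the value $1$.

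Let $\bar{\boldsymbol\theta}$ equal $1+(\omega-1)/P$ on the blocks and $1$ elsewhere. For $l\in\mathcal B_k$, put $\tilde{\mathbf g}_l=(\omega-1)(\mathbf g_l-\bar{\mathbf g}_k)/\sqrt L$, where $\bar{\mathbf g}_k$ is the mean column of the block. Then
$$\mathbf z(\boldsymbol\theta)=\mathbf z(\bar{\boldsymbol\theta})+\sum_k\sum_{l\in\mathcal F_k}\tilde{\mathbf g}_l .\tag{8}$$

**Algorithm 1 (Multi-Scale Steering).** Start from $\mathbf Z^0=\mathbf z(\bar{\boldsymbol\theta})$. At stage $k=0,1,\dots$, do the following.

1. Set $\boldsymbol\mu=\phi_k(\mathbf Z^k)-\mathbf Z^k$ and $\mathbf v=\boldsymbol\mu/\|\boldsymbol\mu\|$. If $\boldsymbol\mu=\mathbf 0$, use a fixed unit vector.
2. Compute and sort the scores $y_l=\mathrm{Re}(\mathbf v^H\tilde{\mathbf g}_l)$, $l\in\mathcal B_k$.
3. Draw $\zeta\sim\mathcal N(0,\hat s_k/2)$, where $\hat s_k=\lambda J_k(1-1/P)/L\le s_k$.
4. Let $\mathcal F_k$ be the window of $J_k$ consecutive sorted scores whose sum is closest to $\|\boldsymbol\mu\|+\zeta$.
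5. Set $e_k=\|\boldsymbol\mu\|+\zeta-\sum_{l\in\mathcal F_k}y_l$ and $\mathbf Z^{k+1}=\mathbf Z^k+\sum_{l\in\mathcal F_k}\tilde{\mathbf g}_l+e_k\mathbf v$.

The vectors $\mathbf Z^k$ are virtual channels. The next lemma shows that they have a simple law and that the last one is close to the true channel.

**Lemma 3.** We have $\mathbf Z^{k+1}=\phi_k(\mathbf Z^k)+\boldsymbol\xi^k$, where the vectors $\boldsymbol\xi^k\sim\mathcal{CN}(\mathbf 0,\hat s_k\mathbf I)$ are independent of each other and of $\mathbf Z^0$.

Moreover, there are absolute constants $c_1\in(0,1)$ and $P_\star\ge3$ such that the following holds for fixed $P\ge P_\star$. Suppose that there are $O(\ln\ln L)$ stages, that $s_k\ge(\ln L)^{-O(1)}$, that $|\phi_k(z)-z|\le1$, and that every stage satisfies
$$\frac1M\sum_m\mathbb E|\phi_k(Z_m^k)-Z_m^k|^2\le\frac{c_1s_k^2\ln P}{\beta}.\tag{9}$$
Then the last virtual channel differs from $\mathbf z(\boldsymbol\theta)$ by $o_P(1)$ in Euclidean norm.

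*Proof:* See Appendix E.

### B. Removing the Last Stragglers

Given $0<u<r\le1$ and $0<s\le1$, define *clean-up stages* $j=0,\dots,\lceil\log_2\ln M\rceil$ by
$$r_j=r-u(1-2^{-j}),\qquad \phi_j(z)=z\max\{1,r_j/|z|\},\qquad s_j=8^{-j}s .$$

**Lemma 4.** Let $\beta\ge1$, and suppose that the clean-up stages start from a state $\mathbf Z$ with
$$\frac{r^2}M\sum_m\Pr(|Z_m|<r)\le\frac{c_1s^2}\beta,\qquad e^{-u^2/(4s)}\le\frac{c_1s^2}{64\beta}.\tag{10}$$
Then they all satisfy (9), and w.h.p. every entry of the last virtual channel has modulus at least $r-u$.

*Proof:* Put $A=u^2/(4s)$, so that $e^{-A}\le1/64$. Stage $0$ satisfies (9) by the first condition.

After stage $j$, an entry has modulus below $r_{j+1}$ only if its noise exceeds $u2^{-j-1}$ in modulus. This has probability at most
$$e^{-2^jA}\le64^{-j}e^{-A}\le c_1s_{j+1}^2/\beta,$$
which gives (9) for stage $j+1$. After the last stage this probability is at most $M^{-4}$, and a union bound finishes the proof. ∎

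### C. Thinning the Neighborhood of the Origin

Set $P=\max\{P_\star,\lceil e^{\beta^{1/3}}\rceil\}$, $\tau=\sqrt{c_1/800}\,\beta^{-1/3}$ and $\rho_0=2$. Define
$$a_k=\frac{5^{-k}}{Pq^2},\qquad s_k=\frac{a_k}{20},\qquad \eta_k=\min\Big\{\frac14,\frac\tau{\sqrt{\rho_k}}\Big\},\qquad \rho_{k+1}=\rho_k\Big(1-\frac{\eta_k}2\Big).\tag{11}$$
The *thinning map* $\phi_k$ preserves the argument of $z$. It sends $y=|z|^2\le2a_k$ to $y+\eta_k\min\{y,2a_k-y\}$ and leaves larger $y$ unchanged. We run $O(\beta^{1/3}+\ln b)$ thinning stages, followed by the clean-up stages.

**Theorem 3.** Let $\beta\ge1$. With this schedule, Algorithm 1 is stable, and w.h.p. its output satisfies
$$\min_m|z_m(\boldsymbol\theta)|^2\ge 4^{-b}\,b^{-C}\exp(-C\beta^{1/3}).$$

*Proof:* See Appendix F, which also specifies the clean-up parameters.

### D. Computational Complexity

Stage $k$ takes $O(|\mathcal B_k|(M+\ln L))$ arithmetic operations. The blocks are disjoint, so the total cost is $O(ML)$, which is linear in the size of $\mathbf G$.

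## V. Consequences for Phase Resolution and Learning

Let $\gamma_{\rm st}(\alpha,b)$ be the supremum of all $\gamma$ for which some stable algorithm achieves $\Gamma_0\ge\gamma$ w.h.p.

**Corollary 2.** For all $\alpha\ge C$ and all $b\ge1$,
$$\max\Big\{\ln\frac{\alpha}{200\ln\alpha},\ c\beta^{1/3}\Big\}\le\ln\frac1{\gamma_{\rm st}}\le\ln\alpha+C\ln\ln\alpha+C\beta^{1/3}.$$
Moreover, w.h.p. $\Gamma_0\le200(\ln\alpha)/\alpha$ for all configurations, even with continuous phases.

*Proof:* If $\beta\ge1$, the right inequality is Theorem 3. Otherwise, apply that theorem using only $\lfloor\frac12\log_2\alpha\rfloor$ bits.

For the last claim, put $\gamma=50(\ln\alpha)/\alpha$, and suppose that a unimodular $\boldsymbol\theta$ has $\Gamma_0\ge4\gamma$. Round it to a vector $\boldsymbol\theta'$ of $\lceil\alpha^2\rceil$-th roots of unity. W.h.p. $\|\mathbf G\|^2\le5M$, and then $\|\mathbf z(\boldsymbol\theta)-\mathbf z(\boldsymbol\theta')\|^2\le50M/\alpha^4$. Hence $U_\gamma(\boldsymbol\theta')\le50M/(\alpha^4\gamma)\le pM/2$. By the Chernoff and union bounds, such a $\boldsymbol\theta'$ exists with probability at most $\alpha^{3L}e^{-\gamma M/16}\to0$.

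Finally, if $(\beta/2C_0)^{1/3}\ge\ln\alpha$, then $q^2\le\alpha$, and Corollary 1 gives the bound $c\beta^{1/3}$. Otherwise that bound follows from the one just proved. ∎

Corollary 2 identifies a critical resolution as $\alpha\to\infty$:
$$b^\star=\tfrac12\log_2\alpha-\tfrac32\log_2\ln\alpha .$$
If $b-b^\star\to+\infty$, stable algorithms reach the gain $\alpha^{-1+o(1)}$, as the optimum does. If $b-b^\star\to-\infty$, their gain falls below every power of $1/\alpha$, although the optimum is at least $(\ln2)/\alpha$. No fixed number of bits serves all loads. This does not conflict with the experiments of [1], where $\alpha=1$.

**Corollary 3.** Fix $\nu\in(0,1]$ and let $\beta\ge Cb^3$. The following hold w.h.p. for the metric (2).

(a) The optimal design has $d\le(1+o(1))\,\nu\alpha/(b\ln2)$.

(b) Any stable phase design, combined with any device selection, has $d\ge c\min\{\nu^{2/3},\nu e^{c\beta^{1/3}}\}$.

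(c) A stable linear-time design has $d\le C\min\{\nu^{2/3},\nu e^{C\beta^{1/3}}\}$.

*Proof:* Part (a) is Theorem 1 with $\varepsilon=0$.

For (b), use Corollary 1 with $p=\max\{e^{-n},\nu^{1/3}/2\}$. Either more than $pM/2$ devices are discarded, so that $d\ge p^2$, or a device with gain below $\gamma\le2p$ is kept, so that $d\ge\nu/(2p)$.

For (c), either use Theorem 3, or fix $\boldsymbol\theta$ and discard the devices with gain below $\nu^{1/3}$. ∎

The value $\nu^{2/3}$ is obtained without optimizing the RIS. Hence, unless $\nu$ is stretched-exponentially small in $\beta$, stable phase design improves on device selection alone by at most a constant factor.

*Remark 2.* The barrier is unconditional, but it concerns stable algorithms. It does not exclude every polynomial-time algorithm; see [19] for a caution on such extrapolations. We do not claim that the heuristic of [1] is stable. Also, Corollary 3 concerns the design metric, which controls the training loss only from above.

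## VI. Conclusions

We determined what a discrete RIS can do for the stragglers of a crowded Rayleigh-faded network, and how much of this stable algorithms can find. The optimal weakest gain is linear in the number of bits. The reachable gain follows a cube-root stretched-exponential law, which a linear-time algorithm attains. Phase resolution is therefore a computational resource that must grow with the load. The sharp constant in the exponent remains open, as do extensions to direct links and higher-rank RIS-PS channels.

## Appendix A: Proof of Lemma 1

After a rotation, write $z'=\sqrt{1-s}\,z+\sqrt s\,\xi$, with $\xi\sim\mathcal{CN}(0,1)$ independent of $z$.

(a) The Gaussian measure of a disc is largest when the disc is centered at the mean. Hence $\pi_s\le p\,(1-(1-p)^{1/s})\le p^2/s$.

(b) We have $\sqrt s/4\le\sqrt\gamma\le1$. The event $\sqrt\gamma-\sqrt s/4\le|z|<\sqrt\gamma$ has probability at least $e^{-\gamma}\sqrt{\gamma s}/4$. On this event, $\sqrt{1-s}\,|z|\ge\sqrt\gamma-2\sqrt s$. Thus $|z'|^2\ge\gamma$ whenever the component of $\xi$ along $z$ exceeds $2$, which has constant probability.

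(c) With $\chi_l=\bar\theta_l\theta_l'$, we have
$$s(\boldsymbol\theta,\boldsymbol\theta')=\frac1{2L^2}\sum_{l,l'}|\chi_l-\chi_{l'}|^2 .\tag{12}$$
For each $l'$, at least $H$ terms are nonzero, and each of them is at least $16/q^2$.

(d) By (12), some $l'$ has $\sum_l|\chi_l-\chi_{l'}|^2\le2sL$. Write $\chi_l=\chi_{l'}\omega^{j_l}$ with $|j_l|\le q/2$. Since $|\omega^j-1|\ge4|j|/q$, we get $\sum_l|j_l|\le\sum_lj_l^2\le q^2sL/8$.

For $t>0$, we have $\sum_{j\in\mathbb Z}e^{-t|j|}\le e^{2/t}$. So there are at most $\exp(tq^2sL/8+2L/t)$ such integer vectors. Optimizing over $t$ and multiplying by the $q$ choices of $\chi_{l'}$ gives the claim. ∎

## Appendix B: Proof of Theorem 1

For $p>\varepsilon$, put $I=\mathrm{kl}(\varepsilon\|p)$. We use the standard bounds
$$\frac{(p-\varepsilon)^2}{2p}\le I\le\frac{(p-\varepsilon)^2}{p(1-p)}.\tag{13}$$
The first gives $p^\star\le2\varepsilon+2(\ln q)/\alpha\le4c_0/q^2$.

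A fixed configuration has $U_\gamma\le\varepsilon M$ with probability $e^{-MI+o(L)}$. For $p>p^\star$, a union bound shows that w.h.p. no configuration does. This proves the upper bound.

*Second moment.* Fix $p<p^\star$ close enough to $p^\star$ that $\frac12L\ln q\le MI\le L\ln q$ for large $L$. Let $N$ count the configurations with $U_\gamma\le\varepsilon M$.

Define $w(z)=w_0=\varepsilon/p$ if $|z|^2<\gamma$, and $w(z)=w_1=(1-\varepsilon)/(1-p)$ otherwise. Then $\mathbb Ew=1$, and $U_\gamma\le\varepsilon M$ implies $\prod_mw(z_m)\ge e^{MI}$.

Let $\Pi_s$ be the probability that two configurations with $s(\boldsymbol\theta,\boldsymbol\theta')=s$ are both counted. By Markov's inequality,
$$\Pi_s\le e^{-2MI}\big(\mathbb E\,w(z)w(z')\big)^M,\qquad \Pi_s\le e^{-MI}\big(\mathbb E\sqrt{w(z)w(z')}\big)^M.\tag{14}$$
Since $w_1-w_0=(p-\varepsilon)/(p(1-p))$, Lemma 1(a) and (13) give
$$\mathbb E\,w(z)w(z')=1+(w_1-w_0)^2(\pi_s-p^2)\le1+3pI\,\frac{1-s}s .\tag{15}$$
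Fix $\boldsymbol\theta$ and sum $\Pi_s$ over $\boldsymbol\theta'$ in three ranges.

*Range 1: $s\ge12p\ln q$.* By (14) and (15), $\Pi_s\le e^{-2MI}e^{L(1-s)/4}$. For a uniformly random $\boldsymbol\theta'$, Hoeffding's inequality gives $\Pr(1-s\ge x)\le4e^{-Lx/4}$. Hence $\mathbb Ee^{L(1-s)/4}\le1+L$, and the sum is at most $(1+L)q^Le^{-2MI}$.

*Range 2: $12p<s<12p\ln q$.* Here $\Pi_s\le e^{-2MI}q^{L/4}$. By Lemma 1(d), the number of terms is at most $q\exp(L\sqrt{48c_0\ln q})\le q^{1+L/2}$ for small $c_0$.

*Range 3: $s\le12p$.* By (13),
$$(\sqrt{w_1}-\sqrt{w_0})^2\ge\frac{(w_1-w_0)^2}{4w_1}\ge\frac I{4p}.$$
Lemma 1(b) then yields
$$\mathbb E\sqrt{w(z)w(z')}=1-(p-\pi_s)(\sqrt{w_1}-\sqrt{w_0})^2\le1-cI\sqrt{s/p}.$$
Because $p\le4c_0/q^2$ and $MI\ge L/3$, we get $\Pi_s\le e^{-MI}e^{-Lq\sqrt s}$ for small $c_0$. The quantity $s$ takes at most $(L+1)^q$ values. By Lemma 1(d), the sum is at most $e^{-MI+o(L)}\le q^Le^{-2MI+o(L)}$.

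Altogether $\mathbb EN^2\le e^{o(L)}(\mathbb EN)^2$, so $\Pr(N>0)\ge e^{-o(L)}$.

*Concentration.* We use the argument of Frieze [20]. Changing one row of $\mathbf G$ changes $\min_{\boldsymbol\theta}U_\gamma$ by at most one. McDiarmid's inequality therefore gives
$$\min_{\boldsymbol\theta}U_\gamma(\boldsymbol\theta)\le\varepsilon M+o(M)\quad\text{w.h.p., for every }\gamma<\gamma^\star(\varepsilon).\tag{16}$$
If $\varepsilon>0$, apply (16) with a slightly smaller $\varepsilon$ and use the continuity of $\gamma^\star$.

*The case $\varepsilon=0$.* We use Lemmas 3 and 4, whose proofs do not depend on this theorem. Take $0<u<r$ with $(r+u)^2<\gamma^\star(0)$, and reserve $\lfloor\delta L\rfloor$ elements. For small $\delta$, (16) applied to the other elements gives phases whose contribution to $\mathbf z$ has modulus at least $r+u$ for all but $o(M)$ devices.

Condition on the columns of those elements. Run the clean-up stages inside the reserve with $P=P_\star$ and $s=\delta/(P_\star q^2)$; the blocks fit by (7). The initial state is the conditioned contribution plus independent Gaussian noise of variance at most $\delta$. Hence the average of $\Pr(|Z_m^0|<r)$ is at most $e^{-u^2/\delta}+o(1)$.

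Both conditions in (10) now hold for small $\delta$, so $\min_m|z_m|\ge r-u-o_P(1)$. Letting $u\to0$ and $r^2\to\gamma^\star(0)$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

Stop the sequence when it first reaches distance $R$ from $x_0$, and call that point $x_T$. The set $X$ of its points then lies in $B(x_0,R+1)$.

Put $C_1=2030$ and $C_2=424$. A nonempty set $Q\subset X$ of cardinality $r$ is a *cluster with center* $o\in X$ if

1. $Q\subset B(o,r)$;
2. $|Q\cap B(y,t)|\le C_1t$ for all $y\in X$ and $t\ge1$;
3. $\ell(Q)\le C_2\,r\log_2r$.

Every singleton is a cluster.

*Selecting clusters.* Choose clusters $Q_i$, with centers $o_i$ and cardinalities $r_i$, greedily. At each step take a largest cluster whose center lies outside all previous balls $B(o_j,4r_j)$. Stop when these balls cover $X$.

The cardinalities are nonincreasing, so $\mathrm{dist}(o_i,o_j)>4\max\{r_i,r_j\}$ for $i\ne j$. It follows that
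$$\mathrm{dist}(Q_i,Q_j)>2\max\{r_i,r_j\}.\tag{17}$$
By construction, no cluster with center $o_i$ has more than $r_i$ points.

*Selecting a chain.* Call $i$ and $j$ adjacent if
$$\mathrm{dist}(o_i,o_j)\le5\max\{r_i,r_j\}+10\min\{r_i,r_j\}.$$
Two covering balls that contain consecutive points of the sequence have adjacent indices. So there is a path in this graph from a ball containing $x_0$ to a ball containing $x_T$. Take a shortest one, relabel its clusters in order as $Q_1,\dots,Q_k$, and let $S$ be their union. On a shortest path, only consecutive indices are adjacent.

A *run* is a set of consecutive clusters, and its *mass* is its number of points. Consecutive centers are within $10(r_i+r_{i+1})$ of each other. Therefore a run of mass $m$ has diameter at most $20m$, and concatenating orderings of its clusters adds length at most $22m$. The same estimate gives $R\le20|S|$, and we also obtain
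$$\ell(S)\le C_2|S|\log_2|S|+22|S|.$$
It remains to prove that $S$ has property 2, since this also gives $|S|\le C_1(R+1)$.

*The chain is well spread.* Suppose that $|S\cap B(y,t)|>C_1t$ for some $y\in X$, and take $t\ge1$ minimal. A minimum exists because $X$ is finite. By property 2 of the clusters, this ball meets at least two of them. By (17), every cluster it meets has $r_i<t$.

Scan the chain from left to right. Start a run at the first unused cluster that meets the ball, and extend it until its mass reaches $t$ or the chain ends. Repeat until no such cluster is left. Each run contains fewer than $2t$ points of the ball, so there are more than $C_1/2$ runs. At most one of them has mass below $t$.

Call a run *heavy* if its last cluster $Q_j$ has $r_j>9t$. The first center of such a run is within $2t$ of $y$, and the clusters before $Q_j$ have total mass below $t$. Hence
$$\mathrm{dist}(y,o_j)\le2t+20t+5r_j .$$
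The last centers of two heavy runs are thus within $5r_j+5r_{j'}+44t$ of each other, which makes $j$ and $j'$ adjacent. A shortest path contains no triangle, so at most two runs are heavy.

We can therefore choose $203$ runs that are not heavy and have mass in $[t,10t]$. Each lies in $B(y,201t)$. Let $Q$ be their union, so that $r=|Q|\in[203t,C_1t]$, and let $o_i$ be the first center of one of them. We check that $Q$ is a cluster with center $o_i$.

- Property 1 holds because $Q\subset B(o_i,203t)$.
- Property 2 holds for radii below $t$ by the minimality of $t$, and for the other radii because $r\le C_1t$.
- Each constituent cluster has at most $9t\le r/2$ points. Hence
$$\ell(Q)\le C_2\,r\log_2(r/2)+22r+203\cdot402t\le C_2\,r\log_2r,$$
which is property 3.

But $r>t>r_i$, which contradicts the choice of $Q_i$. ∎

## Appendix D: Proof of Theorem 2

Let $T$ be an even integer in $[L/\kappa,3L/\kappa]$. Let $\mathbf G_0,\dots,\mathbf G_T$ be the stationary Markov chain with transition (3). Identify configurations that differ by a common phase, and give the points $x=(i,\boldsymbol\theta)$ the metric
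$$\mathrm{dist}(x,x')=\frac1\Delta\max\{H(\boldsymbol\theta,\boldsymbol\theta'),\ \kappa|i-i'|\}.$$
Put $R=L/\Delta$, so that $n=\ln(q^2R)$ and all distances are at most $3R$. Write $\mathbf z(x)=\mathbf G_i\boldsymbol\theta/\sqrt L$, and call $x$ helpful if $\boldsymbol\theta$ is helpful for $\mathbf G_i$.

**Claim.** With probability at least $1-e^{-3Ln^2}$, no sequence of helpful points with steps at most $1$ joins two points at distance at least $R/4$.

Call a set $S$ *admissible* if it satisfies the conclusions of Lemma 2 with $R/4$ in place of $R$. By that lemma, it suffices to exclude admissible sets that consist of helpful points.

*Counting admissible sets.* List $S$ in an order attaining $\ell(S)\le CRn$. We have $|S|\le CR$ and $\ln(T+1)\le\ln(4L)\le2n\Delta$. So the time indices can be chosen in at most $e^{CLn}$ ways. The first configuration has at most $q^L$ choices.

With suitable representatives, the entrywise ratios of consecutive configurations form an array with at most $CRL$ entries. At most $W=CLn$ of them differ from $1$. For any $t\in(0,1]$, the number of such arrays is at most $t^{-W}(1+qt)^{CRL}$. Taking $t=1/(qR)$ shows that there are at most $e^{CLn^2}$ admissible sets.

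*Probability for one set.* We use a capacity-type second moment estimate, as in [21]. Fix an admissible $S$ and put
$$Y_m=\sum_{x\in S}\mathbf 1\{|z_m(x)|^2<\gamma\}.$$
These variables are i.i.d. with mean $p|S|$. By Lemma 1(c), and since $1-e^{-2v}\ge v$ on $[0,3/4]$,
$$1-\big|\mathbb E\,z_m(x)\overline{z_m(x')}\big|^2\ge\max\big\{s(\boldsymbol\theta,\boldsymbol\theta'),\,1-\varrho^{2|i-i'|}\big\}\ge\frac{\mathrm{dist}(x,x')}{q^2R}.$$

In $\mathbb EY_m^2$, bound each pair at distance at most $1$ by $p$, and the other pairs by Lemma 1(a). Summing over dyadic annuli with $|S\cap B(x,t)|\le Ct$ gives
$$\mathbb EY_m^2\le C|S|\,(p+p^2q^2Rn).$$

If every point of $S$ is helpful, then $\sum_mY_m\le\frac12M\,\mathbb EY_1$. For nonnegative variables, $\mathbb Ee^{-tY}\le\exp(-t\,\mathbb EY+t^2\,\mathbb EY^2/2)$. So this event has probability at most
$$\exp\Big(-\frac{M(\mathbb EY_1)^2}{8\,\mathbb EY_1^2}\Big)\le\exp\Big(-cM\min\Big\{Rp,\frac1{q^2n}\Big\}\Big)\le e^{-cC_0Ln^2},$$
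where the last step uses (5). For large $C_0$, a union bound proves the claim. Part (a) is the special case of sequences with $i=0$.

*Part (b).* We use the positive-correlation argument of Huang and Sellke [16]. Fix the seed. Let $E$ be the event that $\mathcal A(\mathbf G)$ and $\mathcal A(\mathbf G')$ are helpful for their respective inputs and satisfy $H\le\Delta$.

The chain is reversible and $E$ is symmetric, so the operator $(\mathsf K\psi)(\mathbf G)=\mathbb E[\mathbf 1_E\,\psi(\mathbf G')\mid\mathbf G]$ is self-adjoint. Since $T$ is even, the spectral theorem and Jensen's inequality give
$$\Pr(E\text{ holds at all }T\text{ steps})=\langle1,\mathsf K^T1\rangle\ge\langle1,\mathsf K1\rangle^T=\Pr(E)^T .$$
On the event on the left, the points $(i,\mathcal A(\mathbf G_i))$ form a sequence excluded by the claim. Hence $\Pr(E)\le e^{-3Ln^2/T}\le e^{-\kappa n^2}$.

The matrices $\mathbf G$ and $\mathbf G'$ can be realized as conditionally i.i.d. given a common Gaussian component. By Jensen's inequality, both outputs are therefore helpful with probability at least $\Pr(\mathcal A(\mathbf G)\text{ is helpful})^2$. This gives (6) for a fixed seed. Averaging over the seed, again with Jensen's inequality, completes the proof. ∎

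## Appendix E: Proof of Lemma 3

The centered columns of a Gaussian block are independent of its mean column. Since $\mathbf Z^0$ depends on each block only through its mean, the vectors $\tilde{\mathbf g}_l$, $l\in\mathcal B_k$, are independent of everything used before stage $k$.

Condition on that past and view $\mathbb C^M$ as $\mathbb R^{2M}$. The components $\tilde{\mathbf g}_l-y_l\mathbf v$ are independent of the scores and of $\zeta$, and hence of $\mathcal F_k$. Their sum over any fixed set of $J_k$ indices is an isotropic Gaussian on $\mathbf v^\perp$, with variance $\hat s_k/2$ per real coordinate. Therefore
$$\boldsymbol\xi^k=\zeta\mathbf v+\sum_{l\in\mathcal F_k}(\tilde{\mathbf g}_l-y_l\mathbf v)$$
is $\mathcal{CN}(\mathbf 0,\hat s_k\mathbf I)$ and independent of the past. Step 5 reads $\mathbf Z^{k+1}=\phi_k(\mathbf Z^k)+\boldsymbol\xi^k$. In particular, different devices have independent virtual channels.

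By (8), it remains to show that $\sum_k|e_k|=o_P(1)$. The scores equal $\sqrt{\lambda/(2L)}\,(x_l-\bar x)$, where the $x_l$ are i.i.d. standard normal. Choose $P_\star$ so that $\Pr(x_l>1+\sqrt{\ln P})\ge2/P$ for all $P\ge P_\star$. Since $J_k\ge L/(\ln L)^{O(1)}$, the following hold w.h.p. at all stages simultaneously.

- At least $J_k$ of the numbers $x_l-\bar x$ exceed $\sqrt{\ln P}$, and at least $J_k$ are below $-\sqrt{\ln P}$.
- $\max_l|y_l|=O(\sqrt{(\ln L)/L})$ and $|\zeta|\le\frac14J_k\sqrt{\lambda/L}$.
- $\|\boldsymbol\mu\|^2\le2c_1Ms_k^2(\ln P)/\beta$, by (9) and Hoeffding's inequality.

We have $J_k\ge s_kL/(2\lambda)$ and $\lambda\alpha\le40\beta$. For small $c_1$, the last item thus gives $\|\boldsymbol\mu\|\le\frac14J_k\sqrt{\lambda(\ln P)/L}$. The two extreme windows have sums beyond $\pm J_k\sqrt{\lambda(\ln P)/(2L)}$, so the target $\|\boldsymbol\mu\|+\zeta$ lies between them.

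Consecutive window sums differ by at most $2\max_l|y_l|$. Hence $|e_k|=O(\sqrt{(\ln L)/L})$, and the sum over $O(\ln\ln L)$ stages vanishes.

The proof is unchanged if the contribution of some elements outside the blocks is replaced by a deterministic vector, as in Appendix B. ∎

## Appendix F: Proof of Theorem 3

All variances used below sum to at most $a_0$. By (7), the blocks occupy at most $1/16$ of the surface. The entries of $\mathbf Z^0$ are therefore i.i.d. Gaussian with variance at least $1/2$.

*Thinning.* Let $f_k$ be $\pi$ times the density of $Z_m^k$. We show by induction that
$$f_k(z)\le\rho_k\big(1+\eta_k|z|^2/a_k\big)\quad\text{for all }z.\tag{18}$$
This holds for $k=0$. For the inductive step, drop the index $k$.

The map $\phi$ moves points outward. Its Jacobian is $1+\eta$ on the preimage of $\{|z|^2\le a\}$, and at least $1-\eta$ elsewhere. Since $\eta\le1/4$, we have $(1+\eta)^{-1}\le1-\frac45\eta$ and $(1-\eta)^{-1}\le1+\frac43\eta$. Treating $|z|^2\le a$ and $|z|^2>a$ separately, we find that $\pi$ times the density of $\phi(Z_m^k)$ is at most
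$$\rho\big(1-\tfrac45\eta+4\eta|z|^2/a\big).$$

Adding independent noise of variance at most $a/20$ raises this quadratic bound by at most $\rho\eta/5$. Now $\rho_{k+1}=\rho(1-\eta/2)$ and $\eta_{k+1}\ge\eta$, so
$$\rho_{k+1}\eta_{k+1}/a_{k+1}\ge\tfrac{35}8\,\rho\eta/a .$$
This proves (18) for $k+1$.

Next, $|\phi(z)-z|^2\le\eta^2a/2$, and the displacement vanishes for $|z|^2>2a$. By (18),
$$\mathbb E|\phi_k(Z_m^k)-Z_m^k|^2\le2\eta_k^2\rho_ka_k^2\le800\tau^2s_k^2\le c_1s_k^2(\ln P)/\beta .$$
So every thinning stage satisfies (9).

While $\eta_k<1/4$, each stage lowers $\sqrt{\rho_k}$ by at least $\tau/4$. After $K_0=\lceil6/\tau\rceil=O(\beta^{1/3})$ stages we must therefore have $\eta_k=1/4$. From then on, $\rho_k$ shrinks by the factor $7/8$ per stage. Run
$$K=\lceil C_3(\beta^{1/3}+\ln b)\rceil\ge2K_0$$
thinning stages, where $C_3$ is a large absolute constant. Then $\rho_K\le2(7/8)^{K/2}$.

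*Clean-up.* Take
$$r=\sqrt{a_K},\qquad u=r/2,\qquad s=a_K/(16A),\qquad A=C_4\ln(2\beta/a_K).$$
Then $u^2/(4s)=A$, and the second condition in (10) holds for a large absolute constant $C_4$, whatever the value of $K$.

By (18), $\Pr(|Z_m^K|<r)\le2\rho_Ka_K$. So the first condition holds if $\rho_KA^2\beta\le c_1/512$. Since $A\le C(b+K)$ and $\beta\le K^3$, this is true for large $C_3$.

Lemmas 3 and 4 now give $\min_m|z_m(\boldsymbol\theta)|^2\ge a_K/5$ w.h.p. By (11), this is the stated bound.

*Stability.* Take any $\kappa\to\infty$ with $\kappa=o(L)$, and mark the run on $\mathbf G'$ with primes. Then $\|\mathbf G\|=O(\sqrt L)$ w.h.p. and $\|\mathbf G-\mathbf G'\|=o_P(\sqrt L)$. We show by induction that, for every fixed $k$,
$$\|\mathbf Z^k-\mathbf Z'^k\|=o_P(\sqrt L),\qquad |\mathcal F_k\triangle\mathcal F_k'|=o_P(L).$$
The first statement is clear for $k=0$. Assume it for some $k$.

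Each $Z_m^k$ is a tight random variable plus an independent Gaussian whose variance is bounded below. Its density is thus bounded above, and locally bounded below, uniformly in $L$. The displacement $\phi_k(z)-z$ is bounded, nonzero on an open set, and uniformly continuous outside any neighborhood of the origin. It follows that $\|\boldsymbol\mu-\boldsymbol\mu'\|=o_P(\sqrt L)$, while $\|\boldsymbol\mu\|/\sqrt L$ is w.h.p. bounded away from zero. Hence $\|\mathbf v-\mathbf v'\|=o_P(1)$.

Rescale the scores by $\sqrt{2L/\lambda}$. The two score vectors then differ by $o_P(\sqrt L)$ in norm, and both empirical laws converge to the standard normal law. The two target window means differ by $o_P(1)$.

The mean of the window starting at quantile $t$ converges uniformly to $P\int_t^{t+1/P}\Phi^{-1}(v)\,dv$, where $\Phi$ is the standard normal distribution function. This limit is continuous and strictly increasing in $t$. So the two chosen windows start at quantiles that differ by $o_P(1)$.

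An index in $\mathcal F_k\triangle\mathcal F'_k$ must either have noticeably different scores in the two runs or lie near an end of the window. There are $o_P(L)$ such indices. Step 5 and the bounds on the operator norms then give $\|\mathbf Z^{k+1}-\mathbf Z'^{k+1}\|=o_P(\sqrt L)$, which completes the induction.

Finally, the fraction of elements in the blocks after stage $k$ tends to zero as $k\to\infty$, uniformly in $L$. The two outputs therefore differ in $o_P(L)$ entries. ∎
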